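# Higher-Order Resolvent-Type Approximation of Koopman Generators for Stopped Stochastic Systems, Uniformly up to the Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generator of a stochastic differential equation (SDE) can be learned from paths stopped at the boundary of a region, using a Yosida approximation with parameter $\lambda$ truncated at a horizon $T$. The known truncation error is $O(\lambda e^{-\lambda T})$. It adds to a Yosida error that is of order $1/\lambda$ at interior points and need not vanish in the uniform norm. We construct a reweighted approximation from the same paths. For coefficients of Hölder order $s\ge1$ and observables of order $s+2$, its total error is $O(\lambda^{-s/2})$, uniformly over initial states, horizons and domains. The noise may be degenerate. The proof rests on an occupation inequality for iterated Itô integrals whose constant is the same for all stopping times. We also bound the error from finitely many discretely sampled paths. For uniformly elliptic noise in a bounded domain, and continuous records from one initial state, we determine the optimal mean square error up to constants wherever the gradient of the observable is nonzero.

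## I. INTRODUCTION

Models of noisy physical and biological systems must often be identified from trajectories that are recorded for a limited time and only inside an operating region. The Koopman generator is a natural target, since it is linear and its action on linear and quadratic observables determines the drift and the diffusion matrix [1].

Resolvent-type methods approximate the generator through a Laplace transform of the data. For deterministic systems, Meng, Zhou, Ornik and Liu [2] bounded the Yosida error by $O(1/\lambda)$ and showed that the truncation error is exponentially small. Tang [3], [4] carried this approximation to kernel spaces on invariant sets. Kostic et al. [5] gave statistical guarantees for a Laplace transform method based on a stationary trajectory.

Zhou, Meng and Liu [6] treated SDEs stopped at the exit time $\tau$ of a bounded domain. Their main theorem [6, Theorem 3.2] states that the finite-horizon operator $\mathcal L^\tau_{\lambda,T}$ is within $O(\lambda e^{-\lambda T})$ of the stopped Yosida approximation. This bound is sharp for that operator. The distance to the generator $\mathcal L$ itself is much larger: it is generally of order $1/\lambda$ in the interior, however smooth the system is, and it can be of order one near the boundary. Higher-order combinations of Koopman operators, such as those of Stanton [7], have the same boundary defect when applied to stopped paths (Proposition 3.1).

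We therefore modify the operator, by weighting the increments of the observable with a function of the state. For coefficients of Hölder order $s\ge1$ and observables $h$ of order $s+2$, we prove the following.

1. The new operator satisfies $\sup_x|\mathcal L^{[s]}_\lambda h(x)-\mathcal Lh(x)|\lesssim\lambda^{-s/2}$ (Theorem 3.7). There is no truncation term, no condition on the boundary and no ellipticity assumption.
2. From $J$ paths started at $x$ and sampled with step $\Delta\le1/\lambda$, one can estimate $\mathcal Lh(x)$ with mean square error $O(\lambda^{-s}+\Delta+1/(Jm_\lambda(x)))$. Here $m_\lambda(x)$ is the expected discounted duration of a record (Theorem 4.1).
3. For uniformly elliptic noise, continuous records from $x$ and $\nabla h(x)\ne0$, we find the optimal error at every point of every bounded domain. When $d\ge3$, it is the preceding bound optimized over $\lambda$ (Theorem 4.3).

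Several ingredients are classical. Normalizing by an expected duration goes back to Dynkin's characteristic operator [8]. The weights are those of local polynomial regression, used for drift estimation by Spokoiny [9] and, with a ridge term, for generator recovery in [10]. Rates governed by the local mass of a degenerate design appear in Gaïffas [11]. Our sequential weights apply Blackwell's approachability argument [12], in the spirit of online debiasing [13]. Among recent results with boundaries, Huang [14] estimates the drift of a censored elliptic diffusion on sets where the occupation density is bounded below. Newton and Vega Coso [15] treat one-dimensional exit data.

The difficulty is that local polynomial weights require a well-conditioned design, whereas the occupation measure of a degenerate diffusion in an arbitrary domain may be singular and arbitrarily concentrated. Our main tool, Theorem 3.4, shows that the weights remain bounded in mean square nevertheless. Its proof uses a small-ball estimate of the type of Norris's lemma [16], which we prove directly. Moment inequalities for single iterated integrals at stopping times were obtained by Carlen and Krée [17].

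Section II formulates the problem. Section III proves the occupation inequality and the approximation theorem. Section IV gives the algorithm, whose analysis is in the Appendix. Section V works out two examples.

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\mu(g)=\int g\,d\mu$. The space $C_b^j$ consists of the functions on $\mathbb R^d$ with bounded continuous derivatives up to order $j$. Fix $s\ge1$ and put $k=\lceil s\rceil$. The Hölder space $\Lambda^s$ consists of the functions in $C_b^{k-1}$ whose derivatives of order $k-1$ are Hölder continuous with exponent $s-k+1$. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. Unless stated otherwise, constants depend only on $s$ and on the numbers $d,l,F$ introduced below.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Stopped Koopman Operators

Consider
$$dX_t=f(X_t)\,dt+b(X_t)\,dW_t,\qquad X_0=x\in\mathbb R^d,\tag{1}$$
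where $W$ is an $l$-dimensional Wiener process for a filtration $(\mathcal F_t)$ satisfying the usual conditions. We assume throughout that
$$\|f\|_{\Lambda^s}+\|b\|_{\Lambda^s}\le F.$$
With $a=bb^{\mathsf T}$, the generator is $\mathcal Lh=f\cdot\nabla h+\frac12\operatorname{tr}(a\nabla^2h)$.

Let $\mathcal X$ be a bounded open set and $\tau=\inf\{t\ge0:X_t\notin\mathcal X\}$. The Koopman operators and their stopped versions are
$$\mathcal K_th(x)=\mathbf E^xh(X_t),\qquad \mathcal K^\tau_th(x)=\mathbf E^xh(X_{t\wedge\tau}).$$
Paths stopped at $\tau$ see only $\overline{\mathcal X}$. For such paths it suffices that $f,b,h$ have the required regularity near $\overline{\mathcal X}$, since they can be multiplied by a cutoff function.

### B. Problem Formulation

We wish to recover $\mathcal Lh(x)$ from paths started at $x$ and recorded until a stopping time $\sigma$ with $0<\sigma\le T<\infty$. The main case is $\sigma=T\wedge\tau$ with $x\in\mathcal X$. Another is the first sampling instant outside $\mathcal X$, capped at $T$.

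For $\lambda\ge1$, define a number $m=m_\lambda(x)>0$ and a probability measure $\mu=\mu^x_\lambda$ by
$$m=\mathbf E^x\!\int_0^\sigma e^{-\lambda t}dt,\qquad \mu(g)=\frac1m\,\mathbf E^x\!\int_0^\sigma e^{-\lambda t}g(X_t)\,dt.$$
Both are determined by the law of the records. By Itô's formula, for $h\in C_b^2$ and bounded measurable $q$,
$$\mathbf E^x\!\int_0^\sigma e^{-\lambda t}q(X_t)\,dh(X_t)=m\,\mu(q\,\mathcal Lh).\tag{2}$$

## III. REWEIGHTED RESOLVENT-TYPE APPROXIMATION OF THE GENERATOR

We first locate the errors of the truncated Yosida approximation. We then prove the inequality that controls the weights, and finally construct the new operator.

### A. Preliminaries on the Finite-Horizon Yosida Approximation

The operator implemented in [6] is
$$\mathcal L^\tau_{\lambda,T}=\lambda^2\int_0^Te^{-\lambda t}\mathcal K^\tau_t\,dt-\lambda I,$$
and $\mathcal L^\tau_\lambda$ is its limit as $T\to\infty$. The bound $\|\mathcal L^\tau_{\lambda,T}-\mathcal L^\tau_\lambda\|\lesssim\lambda e^{-\lambda T}$ of [6] is attained at $h=1$.

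**Proposition 3.1.** Let $\sigma=T\wedge\tau$, $x\in\mathcal X$ and $h\in C_b^2$. Then
$$\mathcal L^\tau_{\lambda,T}h(x)=\lambda m\,\mu(\mathcal Lh)-\lambda e^{-\lambda T}\mathcal K^\tau_Th(x).\tag{3}$$
Moreover:

1. If $\mathcal Lh\in C_b^2$, then for fixed $x,T$ and $\lambda\to\infty$,
$$\mathcal L^\tau_{\lambda,T}h(x)-\mathcal Lh(x)=\lambda^{-1}\mathcal L^2h(x)+o(\lambda^{-1}).$$
2. Suppose that $z\in\partial\mathcal X$, $h(z)=0$, and $\mathbf E^x\sigma\to0$ as $x\to z$ in $\mathcal X$. Then every finite signed measure $\pi$ on $[0,T]$ satisfies
$$\sup_{x\in\mathcal X}\Big|\int\mathcal K^\tau_th(x)\,\pi(dt)-\mathcal Lh(x)\Big|\ge|\mathcal Lh(z)|.$$

*Proof.* Integrating $\int_0^Te^{-\lambda t}dh(X_{t\wedge\tau})$ by parts and using (2) gives (3).

For 1), put $g=\mathcal Lh$. The Burkholder–Davis–Gundy (BDG) inequality with fourth moments gives $\mathbf P^x(\tau\le t)=O(t^2)$. Hence $\mathbf E^x[g(X_t);t<\tau]=g(x)+t\mathcal Lg(x)+o(t)$. Integrate this against $\lambda e^{-\lambda t}dt$ and use (3).

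For 2), we have $|\mathcal K^\tau_th(x)-h(x)|\le\|\mathcal Lh\|_\infty\mathbf E^x\sigma$ for $t\le T$. The integral therefore tends to zero as $x\to z$. ∎

Part 2) covers $\mathcal L^\tau_{\lambda,T}$, its extrapolations in $\lambda$, and finite differences of every order.

### B. An Occupation Inequality at Arbitrary Stopping Times

In this subsection, constants depend only on the order $n$ and, where indicated, on an exponent $p$.

**Definition 3.2.** Put $W^0_t=t$. A *polynomial process of order $n$* is the entry $Y=Y^\emptyset$ of a family $(Y^\alpha)$, indexed by words $\alpha$ in the letters $0,\dots,l$, with deterministic initial values and
$$dY^\alpha=\sum_{i=0}^lY^{\alpha i}\,dW^i,\qquad Y^\alpha=0\ \text{ if $\alpha$ has length greater than $n$}.$$
We write $Y^{(j)}$ for the vector of entries of length $j$, $\mathbf Y$ for the whole family, and $\mathbf Y'$ for the family without $Y^\emptyset$.

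Thus $Y$ is a linear combination of $1$ and iterated Itô integrals of length at most $n$. We use two invariance properties.

*Restarting.* If $\eta$ is a stopping time, then on $\{\eta<\infty\}$ and conditionally on $\mathcal F_\eta$, the process $Y_{\eta+\cdot}$ is polynomial with initial family $\mathbf Y_\eta$.

*Scaling.* For $u>0$, the process $t\mapsto Y_{ut}$ is polynomial for the Wiener process $u^{-1/2}W_{ut}$. Its family is $u^{\gamma(\alpha)}Y^\alpha_{ut}$, where each zero in $\alpha$ contributes $1$ to $\gamma(\alpha)$ and each other letter contributes $1/2$.

**Lemma 3.3.** If $\mathbf Y_0\neq0$, then for all $\epsilon>0$,
$$\mathbf P\Big(\int_0^1|Y_t|\,dt\le\epsilon|\mathbf Y_0|\Big)\lesssim\epsilon^4.$$

*Proof. Step 1: moments.* The BDG inequality for vector martingales, whose constants do not depend on the dimension, and downward induction on $j$ give, for $p\ge2$,
$$\Big\|\sup_{t\le1}|Y^{(j)}_t-Y^{(j)}_0|\Big\|_{L^p}\le C_p\max_{i>j}|Y^{(i)}_0|.\tag{4}$$

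*Step 2: a lower bound with fixed probability.* Put $\phi_j(t)=\mathbf E|Y^{(j)}_t|^2$. By Itô's formula, the derivative of $\mathbf E[Y^\alpha_tY^\beta_t]$ is a sum of expressions of the same form with greater total word length. So $\phi_j$ is a nonnegative polynomial of degree at most $2n$. Equivalence of norms on such polynomials gives
$$\max_{[0,2]}\big(\phi_j+|\phi_j'|\big)\lesssim\int_0^1\phi_j.$$

Write $dY^{(j)}=U\,dt+V\,dW$, so that $|U|^2+|V|^2=|Y^{(j+1)}|^2$. The map $u\mapsto\mathbf E[Y^{(j)}_{t+u}\mid\mathcal F_t]$ is a polynomial of degree at most $n$ with derivative $U_t$ at $u=0$. Equivalence of norms, applied to each coordinate, and Jensen's inequality give, for $t\le1$,
$$\mathbf E|U_t|^2\lesssim\int_0^1\phi_j(t+u)\,du\lesssim\int_0^1\phi_j.$$
The same bound follows for $\mathbf E|V_t|^2=\phi_j'(t)-2\mathbf E[Y^{(j)}_t\cdot U_t]$. Hence $\max_{[0,1]}\phi_{j+1}\lesssim\int_0^1\phi_j$. Iterating, we obtain $|\mathbf Y_0|^2\lesssim\mathbf E\int_0^1Y_t^2dt$.

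By (4), $\mathbf E\int_0^1Y_t^4dt\lesssim|\mathbf Y_0|^4$. Hölder's inequality now gives $\mathbf E\int_0^1|Y_t|dt\gtrsim|\mathbf Y_0|$, and the second moment of this integral is $O(|\mathbf Y_0|^2)$. By the Paley–Zygmund inequality, there is $c\in(0,1)$ such that
$$\mathbf P\Big(\int_0^1|Y_t|\,dt\ge c|\mathbf Y_0|\Big)\ge c.\tag{5}$$

*Step 3: amplification.* Let $A\ge2$ be an integer, and choose $j\le n$ maximizing $A^j|Y_0^{(j)}|$. Then $y=|Y_0^{(j)}|$ satisfies $y\gtrsim A^{-n}|\mathbf Y_0|$, and $|Y^{(i)}_0|\le y/A$ for $i>j$. By (4) and Markov's inequality,
$$\mathbf P\Big(\inf_{t\le1}|\mathbf Y_t|<y/2\Big)\le C_pA^{-p}.$$

Divide $[0,1]$ into $A$ equal intervals. By restarting, scaling and (5), the event
$$\int_{i/A}^{(i+1)/A}|Y_t|\,dt\ge cA^{-n-1}|\mathbf Y_{i/A}|$$
has conditional probability at least $c$ given $\mathcal F_{i/A}$. The probability that all $A$ events fail is at most $(1-c)^A$. Therefore, for some $c'>0$,
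$$\mathbf P\Big(\int_0^1|Y_t|\,dt<c'A^{-2n-1}|\mathbf Y_0|\Big)\le C_pA^{-p}+(1-c)^A.$$
Take $p=4(2n+1)$ and the largest $A\ge2$ with $c'A^{-2n-1}>\epsilon$. If there is no such $A$, then $\epsilon\gtrsim1$ and the claim is trivial. ∎

**Theorem 3.4 (Occupation inequality).** For each $n$ there is a constant $\kappa_n$ such that every polynomial process $Y$ of order $n$ and every bounded stopping time $\sigma$ satisfy
$$|Y_0|\,\mathbf E\sigma\le\kappa_n\,\mathbf E\int_0^\sigma|Y_t|\,dt.\tag{6}$$

*Proof.* We first show that
$$|\mathbf Y_0'|\ge\tfrac12\quad\Longrightarrow\quad\mathbf EQ\le C_1,\qquad Q:=\sup_{u\ge0}\int_0^u(1-|Y_t|)\,dt.\tag{7}$$
For $u\ge1$, scaling by $u$ produces an initial family of norm at least $\sqrt u/2$. Lemma 3.3 thus gives $\mathbf P(\int_0^u|Y_t|dt\le2u)\lesssim u^{-2}$. Considering $u\le1$ and each interval $[2^i,2^{i+1}]$ separately, we have
$$Q\le1+\sum_{i\ge0}2^{i+1}\,\mathbf 1\Big\{\int_0^{2^i}|Y_t|\,dt\le2^{i+1}\Big\}.$$
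Taking expectations proves (7).

To prove (6), we may assume that $Y_0=1$. We may also assume that $\mathbf Y'_0\ne0$, since otherwise $Y$ is constant. Both sides of (6) scale in the same way with time, so we can arrange that $|\mathbf Y'_0|=1$. Let
$$\eta=\inf\{t:|\mathbf Y_t-\mathbf Y_0|\ge1/2\}.$$
For $t\le\eta$ we have $|Y_t|\ge1/2$ and $1/2\le|\mathbf Y'_t|\le3/2$. On this interval, the drift of $|\mathbf Y_t-\mathbf Y_0|^2$ is at most $|\mathbf Y_t'|+|\mathbf Y_t'|^2\le4$. Hence
$$\mathbf P(\eta<\sigma)\le4\,\mathbf E|\mathbf Y_{\sigma\wedge\eta}-\mathbf Y_0|^2\le16\,\mathbf E(\sigma\wedge\eta).$$

The event $\{\eta<\sigma\}$ belongs to $\mathcal F_\eta$. Restarting at $\eta$ and applying (7) gives
$$\mathbf E(\sigma-\eta)^+\le\mathbf E\int_{\sigma\wedge\eta}^\sigma|Y_t|\,dt+C_1\mathbf P(\eta<\sigma).$$
Finally, $\sigma\wedge\eta\le2\int_0^{\sigma\wedge\eta}|Y_t|dt$. These three estimates yield (6) with $\kappa_n=2+32C_1$. ∎

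### C. Transfer to the Stochastic System

Let $\sigma$ be as in Section II-B. For a process $Z$, put
$$[Z]_p=\Big(\frac1m\,\mathbf E^x\!\int_0^\sigma e^{-\lambda t}|Z_t|^pdt\Big)^{1/p}.$$
Applying (6) to $\sigma\wedge u$ and integrating against $\lambda e^{-\lambda u}du$ gives
$$|Y_0|\le\kappa_n[Y]_1.\tag{8}$$

**Lemma 3.5.** Let $dZ=U\,dt+V\,dW$ and $Z_0=0$, where all moments of $U_t,V_t$ are bounded on $[0,T]$. For $p\ge2$,
$$[Z]_p\le p\lambda^{-1}[U]_p+p\lambda^{-1/2}[V]_p.$$
In particular, $[X-x]_p\le C_p\lambda^{-1/2}$.

*Proof.* Apply Itô's formula to $e^{-\lambda t}|Z_t|^p$, which vanishes at $0$ and is nonnegative at $\sigma$. Taking expectations and using Hölder's inequality, we get
$$\lambda[Z]_p^p\le p[Z]_p^{p-1}[U]_p+\tfrac12p(p-1)[Z]_p^{p-2}[V]_p^2.$$
This is a quadratic inequality for $[Z]_p$, and it implies the claim. ∎

Fix a smooth compactly supported function $\chi$ equal to one on the unit ball. Let $P(y)$ be the vector with entries
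$$P_0(y)=1,\qquad P_\beta(y)=\chi(y-x)(y-x)^\beta,$$
where $\beta$ ranges over the multi-indices of degrees $1,\dots,k-1$. Put $e_0=P(x)=(1,0,\dots,0)^{\mathsf T}$ and $\Pi=I-e_0e_0^{\mathsf T}$.

By Taylor's theorem inside the unit ball around $x$, and boundedness outside it, every $g\in\Lambda^s$ admits a vector $\theta$ such that
$$\theta_0=g(x),\qquad|\theta|\lesssim\|g\|_{\Lambda^s},\qquad|g(y)-\theta^{\mathsf T}P(y)|\lesssim\|g\|_{\Lambda^s}|y-x|^s.\tag{9}$$

**Proposition 3.6.** For every vector $\theta$,
$$|\theta_0|\le\kappa_{k-1}\,\mu(|\theta^{\mathsf T}P|)+C\lambda^{-k/2}|\Pi\theta|.\tag{10}$$

*Proof.* We use the Itô–Taylor expansion [18], with the remainder measured in $[\cdot]_2$. We claim that for $0\le j\le k$ and $g\in C_b^j$, there is a polynomial process $Y$ of order $(j-1)^+$ such that
$$[g(X)-Y]_2\lesssim\lambda^{-j/2}\|g\|_{C_b^j},$$
with $Y_0=g(x)$ if $j\ge1$.

For $j=0$, take $Y=0$. For $j=1$, take $Y=g(x)$ and use Lemma 3.5. For $j\ge2$, let $b_i$ be the columns of $b$ and write
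$$dg(X)=\mathcal Lg(X)\,dt+\sum_{i=1}^l(b_i\cdot\nabla g)(X)\,dW^i.$$
Here $\mathcal Lg\in C_b^{j-2}$ and $b_i\cdot\nabla g\in C_b^{j-1}$. Let $U$ and $V_i$ be their approximating processes, given by induction. Then $Y=g(x)+\int U\,dt+\sum_i\int V_i\,dW^i$ has order $j-1$. By Lemma 3.5, the error is at most a constant times
$$\big(\lambda^{-1}\lambda^{-(j-2)/2}+\lambda^{-1/2}\lambda^{-(j-1)/2}\big)\|g\|_{C_b^j},$$
which proves the claim.

Apply it with $j=k$ to $g=\theta^{\mathsf T}P-\theta_0$, whose norm is $O(|\Pi\theta|)$. Then apply (8) to $\theta_0+Y$. ∎

### D. The Reweighted Finite-Horizon Approximation

Define
$$G=\mu(PP^{\mathsf T})+\lambda^{-k}\Pi,\qquad q=e_0^{\mathsf T}G^{-1}P.$$
The matrix $G$ is positive definite: $\theta^{\mathsf T}G\theta=0$ forces first $\Pi\theta=0$ and then $\theta_0=0$. Set
$$\mathcal L^{[s]}_\lambda h(x)=\mathbf E^x\Xi,\qquad\Xi=\frac1m\int_0^\sigma e^{-\lambda t}q(X_t)\,dh(X_t).\tag{11}$$
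This operator is linear in $h$ and uses only the law of the paths up to $\sigma$. Compared with (3), the constant weight $\lambda$ is replaced by $q/m$ and the terminal term is dropped.

**Theorem 3.7 (Main theorem).** Suppose that $\|f\|_{\Lambda^s}+\|b\|_{\Lambda^s}\le F$, with $s\ge1$. There is a constant $C=C(s,d,l,F)$ such that, for all $x$, all $\lambda\ge1$, all $T\in(0,\infty)$, all stopping times $0<\sigma\le T$ and all $h\in\Lambda^{s+2}$,
$$|\mathcal L^{[s]}_\lambda h(x)-\mathcal Lh(x)|\le C\lambda^{-s/2}\|\mathcal Lh\|_{\Lambda^s},\tag{12}$$
$$\mathbf E^x\Xi^2\le C\|h\|_{C_b^2}^2/m_\lambda(x).\tag{13}$$
In particular, for $\sigma=T\wedge\tau$, the bound (12) holds uniformly on $\mathcal X$, with a constant independent of $\mathcal X$ and $T$. For this $\sigma$ and merely $h\in C^2(\mathbb R^d)$, we still have $\mathcal L^{[s]}_\lambda h\to\mathcal Lh$ uniformly on $\mathcal X$ as $\lambda\to\infty$.

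*Proof.* Put $v=G^{-1}e_0$, so that $q=v^{\mathsf T}P$ and
$$v_0=v^{\mathsf T}Gv=\mu(q^2)+\lambda^{-k}|\Pi v|^2.$$
Applying (10) to $v$ gives $v_0^2\lesssim v_0$. Therefore
$$\mu(q^2)\lesssim1,\qquad|\Pi v|\lesssim\lambda^{k/2}.\tag{14}$$
By the definition of $G$, every $\theta$ satisfies
$$\mu(q\,\theta^{\mathsf T}P)=\theta_0-\lambda^{-k}(\Pi v)^{\mathsf T}\theta.\tag{15}$$

Let $g=\mathcal Lh$ and choose $\theta$ as in (9). By (2), $\mathcal L^{[s]}_\lambda h(x)=\mu(qg)$. Hence (14), (15) and Lemma 3.5 give
$$\begin{aligned}|\mu(qg)-g(x)|&\le\lambda^{-k}|\Pi v||\theta|+\mu(q^2)^{1/2}\mu(|g-\theta^{\mathsf T}P|^2)^{1/2}\\&\lesssim\big(\lambda^{-k/2}+[X-x]_{2s}^s\big)\|g\|_{\Lambda^s}\lesssim\lambda^{-s/2}\|g\|_{\Lambda^s}.\end{aligned}$$
This is (12).

The Cauchy–Schwarz inequality for the drift part of $\Xi$ and the Itô isometry for its martingale part give
$$\mathbf E^x\Xi^2\le\frac{2\mu(q^2)}m\big(\lambda^{-1}\|g\|_\infty^2+\|b^{\mathsf T}\nabla h\|_\infty^2\big),$$
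and (13) follows from (14).

Finally, let $h\in C^2$ and $\sigma=T\wedge\tau$. After a cutoff, $g$ is bounded and has a modulus of continuity $\omega$. By (15), $\mu(q)=1$. Splitting at $|y-x|=\lambda^{-1/4}$ and using Lemma 3.5, we obtain
$$|\mu(qg)-g(x)|\lesssim\mu(|g-g(x)|^2)^{1/2}\lesssim\omega(\lambda^{-1/4})+\lambda^{-1/4}\|g\|_\infty.\qquad∎$$

**Remark 3.8.** The horizon and the geometry enter only through the variance bound (13). Let $\rho=\operatorname{dist}(x,\partial\mathcal X)$ and $\sigma\ge T\wedge\tau$. For $t\le1$ we have $\rho^2\mathbf P^x(\tau\le t)\le\mathbf E^x|X_{t\wedge\tau}-x|^2\lesssim t$, so
$$m_\lambda(x)\gtrsim\min\{\lambda^{-1},T,\rho^2\}.\tag{16}$$
When $\lambda^{-1}\le T\wedge\rho^2$, the variance is therefore $O(\lambda)$. This is the same order as for the constant weight $\lambda$, so the higher accuracy costs only a constant factor in the variance bound.

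## IV. DATA-DRIVEN ALGORITHM

Throughout this section $\|h\|_{\Lambda^{s+2}}\le1$, and $H\lesssim1$ is a known upper bound for $\|\mathcal Lh\|_\infty$. We have $J$ independent copies $(X^j,\sigma_j)$ of a path started at $x$ and its stopping time. We observe $\sigma_j$ and the snapshots $X^j_{i\Delta\wedge\sigma_j}$ for $i\ge0$. Write $\underline t=\Delta\lfloor t/\Delta\rfloor$. The value $\Delta=0$ stands for continuous records, with $\underline t=t$.

The weight $q$ in (11) depends on the unknown law. We replace it by weights that correct the moment errors accumulated on earlier paths. Take
$$w^j_t=e^{-\lambda\underline t},\qquad\kappa=3\kappa_{k-1},\qquad D_0=0.$$
For $j=1,\dots,J$, compute
$$\begin{aligned}q_j(y)&=\kappa\operatorname{sgn}\big(D_{j-1}^{\mathsf T}P(y)\big),\\ D_j&=D_{j-1}+\int_0^{\sigma_j}w^j_t\big(e_0-q_j(X^j_{\underline t})P(X^j_{\underline t})\big)dt,\\ I_j&=\int_0^{\sigma_j}w^j_t\,q_j(X^j_{\underline t})\,dh(X^j_t),\qquad S_j=\int_0^{\sigma_j}w^j_t\,dt.\end{aligned}\tag{17}$$
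The estimate $\widehat\ell$ is $\sum_jI_j/\sum_jS_j$, clipped to $[-H,H]$. For $\Delta>0$, all integrals in (17) are finite sums of observed quantities.

**Theorem 4.1.** Under the assumptions of Theorem 3.7, if $\lambda\ge1$ and $0\le\Delta\le1/\lambda$, then
$$\mathbf E|\widehat\ell-\mathcal Lh(x)|^2\lesssim\lambda^{-s}+\Delta+\frac1{Jm_\lambda(x)}.\tag{18}$$

For example, take $\sigma\ge T\wedge\tau$, $\lambda=J^{1/(s+1)}$ and $\Delta\le\lambda^{-s}$. By (16), the mean square error in any domain is
$$O\Big(J^{-s/(s+1)}+\frac1{J(T\wedge\rho^2)}\Big).$$
At a fixed interior point, balancing the squared Yosida bias $\lambda^{-2}$ against a variance $\lambda/J$ gives $J^{-2/3}$. The exponent above is better for every $s>2$.

**Remark 4.2.** The estimates can serve as labels in the least-squares step of [6]. Given initial states $x_i$ and dictionary functions $z_1,\dots,z_N$ normalized like $h$, let $\mathbf X=(z_n(x_i))$ and $\mathbf B=(\mathcal Lz_n(x_i))$. Let $\widehat{\mathbf B}$ contain the estimates, and put $L=\mathbf X^\dagger\widehat{\mathbf B}$, where $\dagger$ is the pseudoinverse. Since $\mathbf X\mathbf X^\dagger$ is an orthogonal projection,
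$$\mathbf E|\mathbf XL-\mathbf B|^2\le\min_A|\mathbf XA-\mathbf B|^2+CN\sum_i\Big(\lambda^{-s}+\Delta+\frac1{Jm_\lambda(x_i)}\Big).$$

We next identify the best possible accuracy. Let $B_\delta$ be the ball of radius $\delta$ around $x$, and let $\nu(E)=\mathbf E^x\int_0^\sigma\mathbf 1_E(X_t)\,dt$. With $b,\mathcal X,x,T$ fixed, define
$$r_J(f)^2=\min\Big\{1,\ \inf_{0<\delta\le1}\Big(\delta^{2s}+\frac1{J\nu(B_\delta)}\Big)\Big\}.$$

**Theorem 4.3.** Assume in addition that $a\succeq a_0I$ with $a_0>0$, that $\operatorname{diam}\mathcal X\le R$, and that $\sigma=T\wedge\tau$ and $\Delta=0$. Allow the constants to depend also on $a_0,R,T$. The following hold for every such open set $\mathcal X$, every $x\in\mathcal X$ and every $J\ge1$.

1. There is an estimator, constructed from the paths and the a priori constants, with $\mathbf E|\widehat\ell-\mathcal Lh(x)|^2\lesssim r_J(f)^2$.
2. For each admissible drift $f_0$ there is a drift $f_1$ with $\|f_1-f_0\|_{\Lambda^s}\le1$ such that every estimator based on the $J$ paths satisfies
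$$\max_{i=0,1}\frac{\mathbf E_i|\widehat\ell-\mathcal L_ih(x)|^2}{r_J(f_i)^2}\gtrsim|\nabla h(x)|^2.$$
Here the subscript $i$ refers to the system $(f_i,b)$.
3. If $d\ge3$, then $\nu(B_{\lambda^{-1/2}})\asymp m_\lambda(x)$ for $\lambda\ge1$. Thus the estimator of Theorem 4.1 attains the order $r_J(f)^2$ for a suitable $\lambda$.

In dimensions one and two, late returns to $x$ can carry further information. The estimator in 1) uses them by adding an indicator of $B_\delta$ to the weight $w$. Both theorems are proved in the Appendix.

## V. EXAMPLES

### A. Brownian Motion on an Interval

Let $\mathcal L=d^2/dy^2$, $\mathcal X=(0,1)$ and $h(y)=(y^3-1)/6$, so that $\mathcal Lh(y)=y$. Put $\beta=\sqrt\lambda$. In the limit $T\to\infty$, the resolvent equations give
$$\mathcal L^\tau_\lambda h(x)=x-\frac{\sinh\beta x}{\sinh\beta},\qquad\lambda m_\lambda(x)=1-\frac{\sinh\beta x+\sinh\beta(1-x)}{\sinh\beta}.$$
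The Yosida error equals $1$ in the uniform norm and has order $\lambda^{-1/4}$ in $L^2$.

Normalization alone, which is (11) with $q=1$, gives
$$\lim_{x\downarrow0}\big(\mu(\mathcal Lh)-\mathcal Lh(x)\big)=\frac{\sinh\beta-\beta}{\beta(\cosh\beta-1)}\sim\lambda^{-1/2}.$$
With the weights of Section III-D, the uniform error is $O(\lambda^{-s/2})$ for any chosen $s$ and every finite $T$.

### B. Elliptic Systems in a Ball

Let $\mathcal X$ be the unit ball, $a\succeq a_0I$, $\sigma=T\wedge\tau$ and $\rho=1-|x|$. This includes Ornstein–Uhlenbeck processes with nondegenerate noise. Constants here also depend on $a_0$ and $T$.

Put $\phi(y)=1-|y|^2$ and $u=1-e^{-\sqrt\lambda\phi}$. Then
$$(\lambda-\mathcal L)u=\lambda u+e^{-\sqrt\lambda\phi}\big(2\lambda\,y^{\mathsf T}ay-\sqrt\lambda\,\mathcal L\phi\big).$$
Considering separately $\sqrt\lambda\phi\ge1$ and $\sqrt\lambda\phi<1$, we see that this is $\asymp\lambda$ on $\mathcal X$ once $\lambda$ exceeds a constant $\lambda_0$. Dynkin's formula gives $u(x)\asymp\lambda\mathbf E^x\int_0^\tau e^{-\lambda t}dt$.

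Since $\mathbf P^x(\tau>t)$ decreases in $t$, truncation at $T$ retains at least the fraction $1-e^{-\lambda T}$ of this expectation. Also, $m_\lambda\asymp m_{\lambda_0}$ for $1\le\lambda\le\lambda_0$. Hence
$$m_\lambda(x)\asymp\min\{\lambda^{-1},\rho\lambda^{-1/2}\},\qquad\lambda\ge1.$$

In particular $\mathbf E^x\sigma\to0$ at the boundary, as required in part 2) of Proposition 3.1. For $d\ge3$, Theorem 4.3 gives the optimal mean square error
$$r_J(f)^2\asymp\min\big\{1,\ J^{-s/(s+1)}+(J\rho)^{-2s/(2s+1)}\big\}.$$
The boundary affects this rate only within distance of order $J^{-1/(2s+2)}$.

## VI. CONCLUSION

For systems of Hölder order $s$, state-dependent weights replace the truncation, Yosida and boundary errors of the finite-horizon approximation by a single uniform error $O(\lambda^{-s/2})$. The weights are stable for every stopping rule, also under degenerate noise, because of the occupation inequality (6).

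Our optimality result concerns elliptic systems observed continuously from one initial state. We do not claim that the term $\Delta$ in (18) is optimal, and we have not optimized the constants $\kappa_n$ or tested the algorithm numerically.

## APPENDIX: CONVERGENCE ANALYSIS FOR SECTION IV

### A. Convergence of the Sequential Weights

We analyze (17) for a fixed gain $\kappa\lesssim1$ and a general progressively measurable weight $0<w_t\le2$, defined by the same rule on each path. Put
$$\langle Z\rangle=\mathbf E^x\!\int_0^\sigma w_tZ_t\,dt,\qquad M=\langle1\rangle.$$

**Lemma A.1.** Suppose that $\int_0^\sigma w_tdt\lesssim1$ and that, for some $\varepsilon>0$ and all $\theta$,
$$\big\langle|X_t-x|^s+|X_t-X_{\underline t}|\big\rangle\lesssim\varepsilon M,\tag{19}$$
$$|\theta_0|M\le\kappa\big\langle|\theta^{\mathsf T}P(X_{\underline t})|\big\rangle+C\varepsilon|\theta|M.\tag{20}$$
Then $\mathbf E|\widehat\ell-\mathcal Lh(x)|^2\lesssim\varepsilon^2+1/(JM)$.

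*Proof.* Condition on the first $j-1$ paths and apply (20) with $\theta=D_{j-1}$. By the choice of $q_j$, the conditional mean of $D_{j-1}^{\mathsf T}(D_j-D_{j-1})$ is at most $C\varepsilon M|D_{j-1}|$. Moreover, $|D_j-D_{j-1}|\lesssim S_j$ and $\mathbf ES_j^2\lesssim M$.

Expanding $|D_j|^2$ and summing over $j$, we find that $A^2=\max_{j\le J}\mathbf E|D_j|^2$ satisfies $A^2\lesssim JM\varepsilon A+JM$. Thus
$$\|D_J\|_{L^2}\lesssim JM\varepsilon+\sqrt{JM}.\tag{21}$$

Let $g=\mathcal Lh$, choose $\theta$ as in (9), and put $p=\theta^{\mathsf T}P$. By Itô's formula,
$$\begin{aligned}\sum_jI_j-g(x)\sum_jS_j={}&-\theta^{\mathsf T}D_J+\sum_j\int_0^{\sigma_j}w^j_tq_j(X^j_{\underline t})\big(g(X^j_t)-p(X^j_{\underline t})\big)dt\\&+\sum_j\int_0^{\sigma_j}w^j_tq_j(X^j_{\underline t})(\nabla h^{\mathsf T}b)(X^j_t)\,dW^j_t.\end{aligned}$$

The terms of the first sum on the right are bounded by the independent, identically distributed variables
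$$\zeta_j=\kappa\int_0^{\sigma_j}w^j_t\,|g(X^j_t)-p(X^j_{\underline t})|\,dt.$$
By (9), (19) and the Lipschitz continuity of $p$, we have $\mathbf E\zeta_j\lesssim\varepsilon M$. Also $\zeta_j\lesssim S_j$, so $\mathbf E\zeta_j^2\lesssim M$. The second sum consists of martingale differences with variances $O(M)$. Hence the whole right side obeys the bound in (21).

On the event $\sum_jS_j\ge JM/2$, dividing by $\sum_jS_j$ gives the asserted error, and clipping does not increase it. By Chebyshev's inequality, the complementary event has probability $O(1/(JM))$. On that event the error is at most $2H$. ∎

*Proof of Theorem 4.1.* We check the hypotheses with $\varepsilon=\lambda^{-s/2}+\sqrt\Delta$. Since $e^{-\lambda t}\le w_t\le3e^{-\lambda t}$, we have $m\le M\le3m$ and $\int_0^\sigma w_tdt\le3$.

For $\Delta>0$, put $u_i=((i+1)\Delta)\wedge\sigma-(i\Delta)\wedge\sigma$. As $\Delta\le1$, the Itô isometry gives, for $i\Delta\le t<(i+1)\Delta$,
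$$\mathbf E^x\big[|X_t-X_{i\Delta}|^2;t<\sigma\big]\le\mathbf E^x|X_{t\wedge\sigma}-X_{i\Delta\wedge\sigma}|^2\lesssim\mathbf E^xu_i.$$
Therefore
$$\langle|X_t-X_{\underline t}|^2\rangle\lesssim\Delta\sum_ie^{-\lambda i\Delta}\,\mathbf E^xu_i=\Delta M.$$
The left side vanishes when $\Delta=0$. Together with Lemma 3.5 and the Cauchy–Schwarz inequality, this proves (19).

For $p=\theta^{\mathsf T}P$, it also gives
$$m\,\mu(|p|)\le\langle|p(X_{\underline t})|\rangle+C\sqrt\Delta\,|\theta|M.$$
Multiplying (10) by $3m$ now proves (20). ∎

### B. Optimality for Elliptic Systems

We work under the assumptions of Theorem 4.3 and use two classical results.

*Gaussian bound* [19, Chapter 6]. For bounded Lipschitz coefficients and $a\succeq a_0I$, the unstopped process has a transition density bounded by $Ct^{-d/2}e^{-c|y-y'|^2/t}$ for $0<t\le T\vee1$. The constants depend only on the dimensions, the coefficient bounds, $a_0$ and $T$.

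*Remez inequality* [20]. If $p$ is a polynomial of degree at most $k$, $B$ is a ball in $\mathbb R^d$, and $E\subset B$ has positive volume, then
$$\sup_B|p|\le\big(4d\operatorname{vol}B/\operatorname{vol}E\big)^k\sup_E|p|.$$

For $\lambda\ge1$, put $\delta=\lambda^{-1/2}$ and use the weight
$$w_t=e^{-\lambda t}+\mathbf 1_{B_\delta}(X_t),\qquad M_\lambda=m_\lambda+\nu(B_\delta).$$

**Lemma A.2.** We have $M_\lambda\asymp\nu(B_\delta)$ and $M_{2\lambda}\asymp M_\lambda$. For a gain $\kappa$ depending only on the a priori constants, this weight satisfies the hypotheses of Lemma A.1 with $\varepsilon=\lambda^{-s/2}$.

*Proof.* Let $z(y)=1+\lambda|y-x|^2$ and $\psi=1-z^{-K}$. On $\overline{\mathcal X}$,
$$\mathcal L\psi\le K\lambda z^{-K-1}\Big(C_0-2(K+1)a_0\frac{z-1}z\Big),$$
where $C_0\lesssim1$ is a positive upper bound for $2f\cdot(y-x)+\operatorname{tr}a$. Fix $K\ge1$ with $(K+1)a_0\ge C_0+1$. The bracket is then at most $-1$ outside $B_\delta$. Since $\nu(\mathcal L\psi)=\mathbf E^x\psi(X_\sigma)\ge0$, it follows that
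$$\nu(z^{-K-1})\le(1+C_0)\,\nu(B_\delta).\tag{22}$$

In particular, $\nu(B_{A\delta})\le C_A\nu(B_\delta)$ for every $A\ge1$. Lemma 3.5 gives $\mu(B_{A\delta})\ge1/2$ for some constant $A$. Hence $m_\lambda\le2\nu(B_{A\delta})\lesssim\nu(B_\delta)$, and both comparisons follow.

Clearly $\int_0^\sigma w_tdt\le2T$, and (19) follows from Lemma 3.5. To prove (20), let $p=\theta^{\mathsf T}P$ with $\theta_0\ne0$. On $B_\delta$, the function $p$ is a polynomial. By the Remez inequality, the set
$$E=\{y\in B_\delta:|p(y)|\le\epsilon_0|\theta_0|\}$$
has volume $O(\epsilon_0^{1/k}\delta^d)$. The Gaussian bound therefore gives $\mathcal K_{\delta^2}\mathbf 1_E\lesssim\epsilon_0^{1/k}z^{-K-1}$.

For the unstopped path,
$$\int_0^\sigma\mathbf 1_E(X_t)\,dt\le\sigma\wedge\delta^2+\int_0^\sigma\mathbf 1_E(X_{t+\delta^2})\,dt.$$
We have $\{t<\sigma\}\in\mathcal F_t$ and $\mathbf E^x(\sigma\wedge\delta^2)\le3m_\lambda$. The Markov property and (22) thus yield
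$$\nu(E)\le3m_\lambda+\nu(\mathcal K_{\delta^2}\mathbf 1_E)\le3m_\lambda+\tfrac12\nu(B_\delta),$$
once $\epsilon_0$ is a sufficiently small constant. Consequently $M_\lambda\le7m_\lambda+2\nu(B_\delta\setminus E)$, and
$$|\theta_0|M_\lambda\le7m_\lambda|\theta_0|+2\epsilon_0^{-1}\nu(|p|\mathbf 1_{B_\delta}).$$
Applying (10) to the first term proves (20) with $\kappa=\max\{7\kappa_{k-1},2/\epsilon_0\}$. ∎

*Proof of Theorem 4.3.* The function $\lambda\mapsto M_\lambda$ is nonincreasing. It is continuous because $\nu$ has a density. Define
$$\lambda_*=\inf\{\lambda\ge1:JM_\lambda\le\lambda^s\}.$$
Then $JM_{\lambda_*}\le\lambda_*^s$, with equality if $\lambda_*>1$. For $\lambda\le\lambda_*$ we have $\lambda^{-s}\ge\lambda_*^{-s}$, and for $\lambda\ge\lambda_*$ we have $1/(JM_\lambda)\ge\lambda_*^{-s}$. With Lemma A.2, these facts give
$$r_J(f)^2\asymp\lambda_*^{-s}.\tag{23}$$

Let $\Sigma_\lambda=\sum_{j=1}^JS_j$, computed with the weight of parameter $\lambda$. It is nonincreasing in $\lambda$, has mean $JM_\lambda$, and has variance at most $2TJM_\lambda$. If $\lambda_*>1$, Chebyshev's inequality gives
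$$\mathbf P(\mathcal A^c)\le8T\lambda_*^{-s},\qquad\mathcal A=\{\lambda_*^s/2<\Sigma_{\lambda_*}<2\lambda_*^s\}.\tag{24}$$

*Part 1).* Since $r_1\asymp1$ and $r_J\asymp r_{\lfloor J/2\rfloor}$ for $J\ge2$, we may assume that two independent batches of $J$ paths are available. From the first, compute
$$\widehat\lambda=\inf\{\lambda\ge1:\Sigma_\lambda\le\lambda^s\}.$$
Run (17) on the second batch, with parameter $\widehat\lambda$ and with the weight and gain of Lemma A.2.

If $\lambda_*=1$, the claim follows from clipping. Otherwise, monotonicity and $s\ge1$ give $\lambda_*/2\le\widehat\lambda\le2\lambda_*$ on $\mathcal A$. There, Lemmas A.1 and A.2 bound the conditional mean square error by $C\lambda_*^{-s}$. By (24) and clipping, $\mathcal A^c$ contributes at most the same order. Now use (23).

*Part 2).* We use Le Cam's two-point method [21, Chapter 2]. Assume that $\nabla h(x)\ne0$, compute $\lambda_*$ for $f_0$, and put $\delta=\lambda_*^{-1/2}$. Let $0\le\varphi\le1$ be smooth and supported in the unit ball, with $\varphi(0)=1$. Set
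$$f_1(y)=f_0(y)+c\,\delta^s\varphi\Big(\frac{y-x}\delta\Big)\frac{\nabla h(x)}{|\nabla h(x)|}.$$
For a small constant $c$, we have $\|f_1-f_0\|_{\Lambda^s}\le1$. By Girsanov's theorem, the laws of the $J$ records satisfy
$$\operatorname{KL}(\mathbf P_0\,\|\,\mathbf P_1)\le\frac{c^2}{2a_0}J\delta^{2s}\nu_0(B_\delta)\le\frac{c^2}{2a_0}.$$
By Pinsker's inequality, their total variation distance is at most $1/4$ if $c$ is small enough.

The two target values differ by $c\delta^s|\nabla h(x)|$. Integrating the sum of the two squared errors against $\mathbf P_0\wedge\mathbf P_1$ gives
$$\max_i\mathbf E_i|\widehat\ell-\mathcal L_ih(x)|^2\gtrsim\lambda_*^{-s}|\nabla h(x)|^2.$$

In view of (23), it remains to show that $r_J(f_1)^2\lesssim\lambda_*^{-s}$. This is trivial if $\lambda_*^s\le1\vee32T$. Otherwise (24) gives $\mathbf P_0(\mathcal A)\ge3/4$, so $\mathbf P_1(\mathcal A)\ge1/2$ and $\mathbf E_1\Sigma_{\lambda_*}\ge\lambda_*^s/4$. Lemma A.2, applied to $f_1$ with the bound $F+1$, yields $J\nu_1(B_\delta)\gtrsim\lambda_*^s$, as required.

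*Part 3).* For $d\ge3$, the Gaussian bound gives
$$\sup_y\mathbf E^y\!\int_0^T\mathbf 1_{B_\delta}(X_t)\,dt\le\int_0^\infty\min\{1,C\delta^dt^{-d/2}\}\,dt\lesssim\delta^2.$$
By the Markov property at time $\delta^2=1/\lambda$,
$$\nu(B_\delta)\le\mathbf E^x(\sigma\wedge\delta^2)+C\delta^2\,\mathbf P^x(\sigma>\delta^2)\lesssim\mathbf E^x(\sigma\wedge\delta^2)\lesssim m_\lambda.$$
The reverse inequality is part of Lemma A.2. The last assertion follows from (18) and clipping. ∎
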